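\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Fb}{\bar F}

\title[Simulation of heavy-tailed series]{Exact and efficient simulation of tail probabilities of heavy-tailed series with square-summable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We construct an unbiased estimator of $P\{S>b\}$, where $S=\sum_n a_nX_n$ and the $X_n$ are i.i.d.\ and regularly varying with index $\alpha$. Its relative error vanishes as $b\to\infty$ and its expected cost is bounded in $b$. Hult, Juneja and Murthy obtained these properties for $\alpha>2$, positive coefficients with $\sum_n na_n<\infty$, and a regular density. For centred $X_n$ with a finite moment of order above two, we need no density and only $\sum_n a_n^2<\infty$, which is necessary for $S$ to exist. We also treat tails of exact order $x^{-\alpha}$ with $\alpha\in(0,2)\setminus\{1\}$, centred if $\alpha>1$, under the necessary condition $\sum_n|a_n|^\alpha<\infty$. Every $\alpha>0$ is covered under a moment condition and a matching summability and regularity condition on the coefficients. Negative coefficients are allowed under tail balance. Cost is counted in real arithmetic operations, with unit-cost access to the distribution and quantile functions, to the coefficients in order of size, and to an invertible constant-factor approximation of their tail sums.
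\end{abstract}
\maketitle

\section{Introduction}
Let $(X_n:n\ge1)$ be independent copies of a regularly varying random variable with index $\alpha$, and let $(a_n:n\ge1)$ be real numbers. Our goal is to compute by simulation the tail probabilities of
\[S=\sum_{n\ge1}a_nX_n,\]
the marginal of a stationary linear process. We look for estimators $Z(b)$ of $P\{S>b\}$ such that
\begin{itemize}
\item[1)] $Z(b)$ is unbiased,
\item[2)] $E[Z^2(b)]/P\{S>b\}^2\to1$ as $b\to\infty$, and
\item[3)] the expected cost of generating $Z(b)$ is bounded in $b$.
\end{itemize}

Hult, Juneja and Murthy \cite[Theorem 4 and Section 4.3]{HJM} obtained these properties for centred $X_n$ with $\alpha>2$ and positive coefficients satisfying $\sum_n na_n<\infty$. Their proof also uses an absolute moment of order above two, and a bounded density with a regular tail (their Assumption 3). They truncate the series at a random index, following \cite{McL,RG}, and estimate the resulting differences by conditional Monte Carlo, following \cite{AK}. Later work gives unbiased estimators with bounded relative error for other infinite objects. Chen, Rhee and Zwart \cite{CRZ} treat perpetuities and iterated random functions whose inputs have heavy-tailed logarithms, and Wang and Rhee \cite{WR} treat L\'evy processes of infinite activity under a Lipschitz condition on their laws. For general deterministic coefficients, the theorem of \cite{HJM} is the strongest we know.

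The asymptotics of $P\{S>b\}$ are known much more generally. For $\alpha>2$ and balanced tails, they require only $\sum_n a_n^2<\infty$ (see \cite{MS,HS}). We show that efficient simulation is possible in this whole range. If $X_n$ is centred and has a moment of order above two, we obtain 1)--3) for every square-summable sequence, that is, whenever the series converges. The law of $X_n$ may be discrete or singular. For $a_n=n^{-\beta}$, the condition $\beta>2$ of \cite{HJM} becomes $\beta>1/2$, so long-memory processes are included. The same algorithm handles the infinite-variance cases in Assumption \ref{A2} below. Our count of operations assumes more access to the data than that of \cite{HJM}; this is specified in Assumption \ref{A3}.

Random truncation cannot reach this range, whatever estimators are used for the differences (Remark \ref{R1}). We therefore keep the whole series, and telescope over smoothed versions of the indicator of $\{S>b\}$. At each smoothing scale, the infinitely many terms with smaller coefficients are handled by Fourier inversion, with a variant of the Poisson estimator (see \cite{BPRF}) for their characteristic function. The terms with larger coefficients are simulated on a tree, a device taken from the path branching method of Giles and Haji-Ali \cite{GH}. The key estimate, Proposition \ref{PC}, is a multi-scale concentration bound built on the Littlewood--Offord inequality of Erd\H{o}s \cite{E}. It makes both the costs and the variances of the scales summable, however irregular the coefficients are. Finally, we separate the event of one large term from an exponentially twisted residual event, as Murthy, Juneja and Blanchet \cite{MJB} do for random walks.

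Section \ref{S2} gives the assumptions and Section \ref{S3} the algorithm. The main result, Theorem \ref{MAIN}, is stated and proved in Section \ref{S4}, and Section \ref{S5} gives examples. Two technical proofs are in the appendix.

\section{Notations and problem statement}\label{S2}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, tail $\Fb=1-F$ and quantile function $F^{-1}$. Write $Y_n=a_nX_n$.

\begin{assumption}\label{A1}
$\Fb$ is regularly varying with index $-\alpha<0$. If some $a_n$ is negative, then $P\{X<-x\}/\Fb(x)\to\omega\in[0,\infty)$ as $x\to\infty$, with $\omega>0$ if all $a_n$ are negative.
\end{assumption}

\begin{assumption}\label{A2}
We have $|a_1|\ge|a_2|\ge\cdots>0$ and $\sum_n|a_n|^p<\infty$ for some $p\in(0,2]$. If $p>1$, then $EX=0$. Moreover, one of the following holds.
\begin{itemize}
\item[(a)] $E|X|^q<\infty$ for some $q>p$, and there is a constant $C_0$ with
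\begin{equation}\label{REG}
\sum_{|a_n|\le h}|a_n/h|^p\le C_0\Big(1+\sum_{|a_n|\le h}(a_n/h)^2\Big)\quad\text{for all }h>0.
\end{equation}
\item[(b)] $p=\alpha\in(0,2)\setminus\{1\}$, and both $x^\alpha\Fb(x)$ and $x^\alpha P\{|X|>x\}$ are bounded away from $0$ and $\infty$ on $x\ge1$. In this case we put $q=p$.
\end{itemize}
\end{assumption}

The principal case is (a) with $p=2$, where \eqref{REG} holds automatically. In that case and in case (b), the three-series theorem shows that $\sum_n|a_n|^p<\infty$ is necessary for the convergence of $S$. Ordering the coefficients does not change the law of $S$, because its characteristic function is an absolutely convergent product (see the proof of Lemma \ref{LB}). Put
\[\mu_n=(a_n^+)^\alpha+\omega(a_n^-)^\alpha,\qquad \mu=\sum_n\mu_n .\]
Since $\alpha\ge q\ge p$, we have $0<\mu<\infty$.

\begin{assumption}[Cost model]\label{A3}
We are given a sequence $V_n\downarrow0$, $n\ge0$, whose differences $v_n=V_{n-1}-V_n$ satisfy $|a_n|^p\le v_n\le C_1|a_n|^p$. Each of the following has unit cost:
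\begin{itemize}
\item a real arithmetic operation, comparison or integer part, an elementary function, the sine integral, or a uniform random number;
\item an evaluation of $F(x)$, $F(x-)$ or $F^{-1}(x)$;
\item an evaluation of $a_n$, $V_n$ or $\min\{n:V_n\le v\}$.
\end{itemize}
The numbers $\alpha,p,q,\omega,\mu$ and the tuning constants $x_0,s_0,M,b_0$ below, none of which depends on $b$, are also given.
\end{assumption}

The tail sums $V_n=\sum_{i>n}|a_i|^p$ always satisfy the stated inequalities, so this assumption only specifies how work is counted. Section \ref{S5} gives closed-form choices. Dividing the $a_n$ and $b$ by $V_0^{1/p}$, we may suppose that $V_0=1$.

The letters $C,c,\eta$ denote positive constants that may change from line to line. Before Section \ref{SP} they depend only on $F,p,q,C_0,C_1$, and we use only $V_0\le1$. We set
\[\iota=\I(p>1),\qquad \delta=\begin{cases}1/2,&p>1,\\ p/4,&p\le1,\end{cases}\qquad \Theta(s)=\min\{s^{2\delta},s^{1+\iota}\}.\]
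For $0<\xi<1$ let $m(\xi)=\min\{\xi,1-\xi\}^{-1/q}$, so that $|F^{-1}|\le Cm$. Then
\begin{equation}\label{J}
J(s):=\int_0^1\Theta(s\,m(\xi))\,d\xi\le Cs^p,\quad\text{and hence}\quad E\,\Theta(s|X|)\le Cs^p,\qquad s>0.
\end{equation}
Indeed, in case (a) we have $\Theta(s)\le s^p$, and $m^p$ is integrable. In case (b) we have $J(s)\le2s^p\int_0^\infty\Theta(y^{-1/p})\,dy$, which is finite because $2\delta<p<1+\iota$.

\section{Simulation methodology}\label{S3}
We first estimate weighted probabilities with bounded absolute error. The rare event is treated in Section \ref{SO}. Call the weights $w_n(y)=e^{\theta y}\I(y\le z_n)$ \emph{admissible} if
\[0\le\theta\le1/x_0,\qquad x_0\le z_n\le\infty,\qquad w_n(y)\le e(1+|y|)^\delta\ \text{ for all }n,y.\]
Here $x_0\ge1$ is fixed so that $[-x_0,x_0]$ contains two disjoint compact intervals $I_0,I_1$ of positive $F$-probability. All bounds below are uniform over admissible weights, which include $w_n\equiv1$. Let $z_*=\inf_nz_n$, and for $A\subset\mathbb N$ put
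\[S_A=\sum_{n\in A}Y_n,\qquad W_A=\prod_{n\in A}w_n(Y_n),\qquad H(x)=E[W_{\mathbb N};S>x].\]
Finally, let
\[R_n(t,y)=w_n(y)e^{ity}-1-\iota(\theta+it)y,\qquad \phi_n(t)=E[w_n(Y_n)e^{itY_n}]=1+ER_n(t,Y_n).\]
The following elementary lemma is proved in the appendix.

\begin{lemma}\label{LB}
\textup{(i)} For $\tau\ge1$ and $|t|,|t'|\le\tau$,
\[|R_n(t,y)|\le C\Theta(\tau|y|),\qquad |R_n(t,y)-R_n(t',y)|\le C(|t-t'|/\tau)^\delta\,\Theta(\tau|y|).\]
If $\theta=0$, then also $|R_n(0,y)|\le z_*^{-\delta}\Theta(\tau|y|)$.

\textup{(ii)} $E[w_n(Y_n)^k]\le1+Cv_n$ for $k=1,2$. For every $A$, the series $S_A$ converges almost surely, and
\[P\{|S_A|>y\}\le Cy^{-p}\sum_{n\in A}v_n,\qquad EW_A^2\le C,\qquad E[W_Ae^{itS_A}]=\prod_{n\in A}\phi_n(t).\]

\textup{(iii)} Let $r=2$ in case \textup{(a)} and $r=p$ in case \textup{(b)}. There is $s_0\in(0,1]$, depending only on $F$, such that $|\phi_n(t)|^2\le1+Cv_n-c|a_nt|^r$ whenever $|a_nt|\le s_0$.
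\end{lemma}

We group the coefficients by size. Set $n_0=0$ and $h_0=\infty$, and for $j\ge1$ let
\[h_j=|a_{n_{j-1}+1}|,\qquad n_j=\max\{n:|a_n|>h_j/2\}.\]
The $j$-th \emph{class} is $\{n_{j-1}+1,\ldots,n_j\}$. For $j\ge0$ put $A_j=\{1,\ldots,n_j\}$, $B_j=\mathbb N\setminus A_j$ and $\sigma_j=V_{n_j}^{1/p}$. Then $h_{j+1}\le h_j/2$ and $h_{j+1}\le\sigma_j\le1$. For $j\ge1$ define the positive integers
\begin{equation}\label{RANK}
\rho_j=\lceil(\sigma_j/h_j)^p\rceil,\qquad \ell_j=\#\{1\le i\le j:\rho_i=\rho_j\}.
\end{equation}
The map $j\mapsto(\rho_j,\ell_j)$ is injective. We shall sum over scales by summing over these pairs.

Next let $\chi(t)=\min\{1,(2-2|t|)^+\}$ and
\begin{equation}\label{PSI}
\Psi(y)=\frac12+\lim_{\epsilon\downarrow0}\int_{|t|>\epsilon}\frac{e^{ity}\chi(t)}{2\pi it}\,dt=\frac12+\frac1\pi\int_0^1\chi(t)\frac{\sin ty}{t}\,dt .
\end{equation}
The truncated integrals are bounded uniformly in $\epsilon$ and $y$, and $\Psi$ is explicit in terms of the sine integral. Its derivative is the de la Vall\'ee Poussin kernel $2(\cos(y/2)-\cos y)/(\pi y^2)$, so an integration by parts gives
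\begin{equation}\label{PSI2}
|\Psi(y)-\I(y>0)|\le C(1+|y|)^{-2}.
\end{equation}
Put $\Psi_0=0$ and $\Psi_j(y)=\Psi(s_0y/h_j)$ for $j\ge1$. Define
\[g_j(x)=E\big[W_{B_j}\,(\Psi_{j+1}-\Psi_j)(S_{B_j}-x)\big].\]
Then
\begin{equation}\label{TEL}
H(x)=g_0(x)+\sum_{j\ge1}E\big[W_{A_j}\,g_j(x-S_{A_j})\big].
\end{equation}
Indeed, the sum up to $j$ equals $E[W_{\mathbb N}\Psi_{j+1}(S-x)]$. This tends to $H(x)$ by dominated convergence, since $S$ has no atoms by Proposition \ref{PC} below.

\subsection{Local estimators}
Fix $j\ge0$ and write $\sigma=\sigma_j$. We estimate the $j$-th term of \eqref{TEL} in three stages.

\subsubsection{Estimator for the transform of $S_{B_j}$}
Let $f(u)=\prod_{n\in B_j}\phi_n(u/\sigma)$. The constant $M\ge1$ in the next algorithm is fixed in Lemma \ref{LD}.

\begin{algo}\label{AL1}
Given $u\in\mathbb R$, put $\tau=(1+|u|)/\sigma$.
\begin{enumerate}
\item Generate a Poisson variable $K$ with mean $M(1+|u|)^p$.
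\item Independently for $k=1,\ldots,K$, draw an index $N_k$, equal to $n\in B_j$ with probability $v_n/\sigma^p$. Given $N_k=n$, put $s=\tau|a_n|$, draw $\xi$ from the density $\Theta(s\,m(\xi))/J(s)$, and set
\[\zeta_k(t)=\frac{J(s)}{M\tau^pv_n}\cdot\frac{R_n(t,a_nF^{-1}(\xi))}{\Theta(s\,m(\xi))}.\]
\item With $\hat\phi_n=1+\sum_{k:N_k=n}\zeta_k$, return the function $\hat f(u')=\prod_{n\in B_j}\hat\phi_n(u'/\sigma)$.
\end{enumerate}
\end{algo}

At most $K$ factors differ from $1$. The density of $\xi$ is piecewise a power of $\xi$ or of $1-\xi$, so $J(s)$ is explicit and $\xi$ can be drawn by inversion. We write $E_u$ for expectation with $u$ fixed.

\begin{lemma}\label{LF}
For $|u'|,|u''|\le1+|u|$, we have $E_u\hat f(u')=f(u')$ and
\begin{equation}\label{PATH}
|\hat f(u')|\le C^K,\qquad |\hat f(u')-\hat f(u'')|\le C^K|u'-u''|^\delta .
\end{equation}
If $\theta=0$, then also $|\hat f(0)-1|\le C^Kz_*^{-\delta}$.
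\end{lemma}
\begin{proof}
By Lemma \ref{LB}(i) and \eqref{J}, for $|t|,|t'|\le\tau$,
\begin{equation}\label{ZETA}
|\zeta_k(t)|\le C/M,\qquad|\zeta_k(t)-\zeta_k(t')|\le C(|t-t'|/\tau)^\delta,
\end{equation}
and $|\zeta_k(0)|\le Cz_*^{-\delta}$ if $\theta=0$. Here $C$ does not depend on $M$. The function $\hat f$ is $1$ plus fewer than $2^K$ products of distinct $\zeta_k$, which gives the three inequalities. The numbers of $k$ with $N_k=n$ are independent Poisson variables with means $M\tau^pv_n$. Hence the $\hat\phi_n$ are independent and $E_u\hat\phi_n(t)=1+ER_n(t,Y_n)=\phi_n(t)$. The partial products are dominated by $C^K$, so $E_u\hat f=f$.
\end{proof}

\subsubsection{Estimator for $g_j(x)$}
Put
\[\lambda_0=s_0\sigma/h_j,\qquad\lambda_1=\max\{\lambda_0,s_0\},\qquad\lambda_2=s_0\sigma/h_{j+1},\]
so that $\lambda_0\le\lambda_1\le\lambda_2$. Let $\chi_k(u)=\chi(u/\lambda_k)$, with $\chi_0\equiv0$ if $j=0$. Define
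\[G(u)=\frac{f(u)(\chi_2-\chi_0)(u)-f(0)(\chi_1-\chi_0)(u)}{2\pi iu},\qquad e_j(x)=\Psi(-\lambda_1x/\sigma)-\Psi_j(-x).\]
The function $G$ has compact support, and is $O(|u|^{\delta-1})$ near $0$ by Lemma \ref{LF}. Thus \eqref{PSI} gives
\begin{equation}\label{INV}
g_j(x)=f(0)e_j(x)+\int e^{-iux/\sigma}G(u)\,du .
\end{equation}
Let $\nu$ be the probability density on $\mathbb R$ proportional to $\min\{|u|^{\delta-1},|u|^{-6}\}$. Put $\varepsilon=\pi\sigma/x$ if $|x|\ge\pi\sigma$, and $\varepsilon=0$ otherwise. Draw $u$ from the density $(\nu(u)+\nu(u+\varepsilon))/2$ and run Algorithm \ref{AL1} once with input $u$. Let $\hat G$ be $G$ with $f$ replaced by $\hat f$ in both places. Set
\[\hat g_j(x)=\hat f_0\,e_j(x)+\operatorname{Re}\Xi,\qquad
\Xi=\frac{e^{-iux/\sigma}\hat G(u)+e^{-i(u+\varepsilon)x/\sigma}\hat G(u+\varepsilon)}{\nu(u)+\nu(u+\varepsilon)},\]
where $\hat f_0$ is the value $\hat f(0)$ from an independent run with input $0$. By Lemma \ref{LF} and \eqref{INV}, $E\hat g_j(x)=g_j(x)$. When $\varepsilon\ne0$, the two exponentials have opposite signs. As in the usual proof of the Riemann--Lebesgue lemma, this makes $\Xi$ small for large $|x|$.

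\subsubsection{Estimator for the $j$-th term, $j\ge1$}
Let $R=\lceil\log_3n_j\rceil$. Put $T_{-1}=\emptyset$ and $T_R=A_j$, and for $0\le k<R$ let $T_k$ consist of the last $3^k$ elements of $A_j$.

\begin{algo}\label{AL2}
Let $\hat\Gamma_{-1}(x)$ be the average of $\lceil n_j2^{-R}\rceil$ independent copies of $\hat g_j(x)$. For $0\le k\le R$, generate $\hat\Gamma_k(x)$ recursively as follows.
\begin{enumerate}
\item Simulate $Y_n$ for $n\in A:=T_k\setminus T_{k-1}$.
\item Return $W_A$ times the average of two conditionally independent copies of $\hat\Gamma_{k-1}(x-S_A)$.
\end{enumerate}
The local estimator is $\Delta_j(x)=\hat\Gamma_R(x)$.
\end{algo}

By induction, $\hat\Gamma_k(x)$ has mean $\Gamma_k(x):=E[W_{T_k}g_j(x-S_{T_k})]$. Hence $E\Delta_j(x)$ is the $j$-th term of \eqref{TEL}.

\subsection{Simulation of $P\{S>b\}$}\label{SO}
With $U$ an independent uniform variable on $(0,1)$, we estimate $H(x)$ by
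\begin{equation}\label{HH}
\hat H(x)=\hat g_0(x)+\sum_{j\ge1}\frac{\I(U\le\pi_j)}{\pi_j}\Delta_j(x),\qquad \pi_j=\frac1{(n_j+j^4)\rho_j^2\ell_j^2}.
\end{equation}
Only the finitely many $\Delta_j$ with $U\le\pi_j$ are generated.

Let $\gamma=\delta/(2\alpha+2)$ and $\theta_b=(\alpha+1)b^{-1}\log b$. Fix $b_0>1$ such that $\gamma b\ge x_0$ and $\theta_b\le\min\{1/x_0,b^{-1/2}\}$ for all $b\ge b_0$. For such $b$ we use two versions of \eqref{HH}.

The first, $\hat H_n$, is applied to the series with its $n$-th term deleted, with $\theta=0$, $z_i=\gamma b$ for $i<n$, and $z_i=\infty$ for $i>n$. It estimates
\[H_n(x)=P\{S-Y_n>x,\ Y_i\le\gamma b\text{ for all }i<n\}.\]
The shortened sequence satisfies \eqref{REG} with constant $2C_0$ in case (a). It satisfies Assumption \ref{A3}, up to a constant factor in cost, with $V_i'=V_i-v_n$ for $i<n$ and $V'_i=V_{i+1}$ for $i\ge n$. So all our constants, including $M$, can be taken independent of $n$.

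The second, $\hat H_*$, is applied to the full series with $\theta=\theta_b$ and all $z_i=\gamma b$. It estimates
\[H_*(x)=E[e^{\theta_bS};\,S>x,\ Y_i\le\gamma b\text{ for all }i].\]
These weights are admissible, since $e^{\theta_by}\le e$ for $y\le1/\theta_b$, and $e^{\theta_by}\le b^{\delta/2}\le y^\delta$ for $1/\theta_b<y\le\gamma b$.

\begin{algo}\label{AL3}
If $b<b_0$, return $Z(b)=\hat H(b)$ with $w_n\equiv1$. Otherwise proceed as follows.
\begin{enumerate}
\item Draw an index $n$ with probability $v_n$. Draw $Y^*$ by inversion from the law of $Y_n$ given $Y_n>\gamma b$, and set
\[Z_1=\mu\Fb(b)+\frac{P\{Y_n>b\}-\mu_n\Fb(b)}{v_n}+\frac{P\{Y_n>\gamma b\}}{v_n}\big[\hat H_n(b-Y^*)-\I(Y^*>b)\big].\]
Omit $Y^*$ and the last term if $P\{Y_n>\gamma b\}=0$.
\item Draw a standard exponential variable $\mathcal E$ and set
\[Z_2=b^{-\alpha-1}\big[\hat H_*(b)-\hat H_*(b+\mathcal E/\theta_b)\big].\]
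\item Return $Z(b)=Z_1+Z_2$.
\end{enumerate}
Each call of \eqref{HH} uses fresh random numbers.
\end{algo}

\begin{theorem}\label{UNB}
Under Assumptions \ref{A1}--\ref{A3}, $E[Z(b)]=P\{S>b\}$ for every $b$.
\end{theorem}
\begin{proof}
The bound \eqref{SUM} below shows that $\sum_jE|\Delta_j(x)|$ is bounded in $x$. Hence \eqref{TEL} gives $E\hat H(x)=H(x)$, which settles the case $b<b_0$. For $b\ge b_0$, we partition on the first term exceeding $\gamma b$ to get
\[EZ_1=\sum_nE[H_n(b-Y_n);Y_n>\gamma b]=P\{S>b,\ Y_n>\gamma b\text{ for some }n\}.\]
Also $b^{-\alpha-1}=e^{-\theta_bb}$, and $P\{s\le b+\mathcal E/\theta_b\}=e^{-\theta_b(s-b)}$ for $s>b$. Therefore $EZ_2=P\{S>b,\ Y_n\le\gamma b\text{ for all }n\}$.
\end{proof}

\section{Analysis of variance of $Z(b)$}\label{S4}
The following is our main result.

\begin{theorem}\label{MAIN}
Under Assumptions \ref{A1}--\ref{A3}, the unbiased estimators of Algorithm \ref{AL3} satisfy
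\[\lim_{b\to\infty}\frac{E[Z^2(b)]}{P\{S>b\}^2}=1\qquad\text{and}\qquad\sup_b\frac{E[Z^2(b)]}{P\{S>b\}^2}<\infty,\]
and their expected cost is bounded uniformly in $b$.

Suppose in addition that $\Fb(x)=c_+x^{-\alpha}+O(x^{-\alpha-\beta})$ for some $c_+,\beta>0$ and, if some $a_n$ is negative, that $P\{X<-x\}=\omega c_+x^{-\alpha}+O(x^{-\alpha-\beta})$. Then $\operatorname{Var}Z(b)/P\{S>b\}^2=O(b^{-\eta})$ for some $\eta>0$.
\end{theorem}

The cost of $\Delta_j$ is of order $n_j$, and $n_j$ may grow arbitrarily fast. We therefore need a second moment of order $1/n_j$, with no logarithmic loss and with an additional summable factor.

\subsection{Uniform bounds on variance of local estimators}
That factor comes from the next proposition, whose proof is in the appendix and uses only Lemma \ref{LB}.

\begin{proposition}\label{PC}
Let $j\ge1$, $A\subset A_j$ and $k_n\in\{1,2\}$, and let $I$ be an interval of length $h_j$. Then
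\[E\Big[\prod_{n\in A}w_n(Y_n)^{k_n};\,S_A\in I\Big]\le C(1+|A|)^{-1/2}.\]
If $A=A_j$, the left side is also at most $CQ_j$, where
\[Q_j:=\min\big\{e^{-cj},\ \rho_j^{1/2}e^{-c\ell_j}n_j^{-1/2}\big\}.\]
In particular $P\{S=x\}\le CQ_j\to0$, so $S$ has no atoms.
\end{proposition}

\subsubsection{Analysis of $\hat g_j(x)$}

\begin{lemma}\label{LD}
If $M$ is a sufficiently large constant, then $E_u|\hat f(u')|^2\le Ce^{-c|u'|^p}$ whenever $|u'-u|\le1$ and $\lambda_0/2\le|u'|\le\lambda_2$.
\end{lemma}
\begin{proof}
Let $t=u'/\sigma$. Then $|a_nt|\le s_0$ for all $n\in B_j$. With $r$ as in Lemma \ref{LB}(iii), we claim that
\begin{equation}\label{LOW}
\sum_{n\in B_j}|a_nt|^r\ge c|u'|^p-C .
\end{equation}
Assumption \ref{A3} gives $\sum_{B_j}|a_nt|^p\ge|u'|^p/C_1$, which settles case (b). In case (a), for $t\neq0$, take $h=\min\{s_0/|t|,h_j/2\}$. Then $h_{j+1}\le h\le h_j/2$, so $\{n:|a_n|\le h\}=B_j$. Also $s_0/4\le h|t|\le s_0$. Thus \eqref{REG} gives \eqref{LOW}.

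By \eqref{ZETA}, the compound Poisson variable $\hat\phi_n(t)-1$ has variance at most $C\tau^pv_n/M$. Lemma \ref{LB}(iii) now yields
\[E_u|\hat\phi_n(t)|^2\le\exp\big(Cv_n-c|a_nt|^r+C\tau^pv_n/M\big).\]
Multiplying over $n\in B_j$, and using \eqref{LOW} and $\tau\sigma\le2+|u'|$, we obtain
\[E_u|\hat f(u')|^2\le\exp\big(C-c|u'|^p+C(2+|u'|)^p/M\big).\]
These constants do not depend on $M$, so a large $M$ gives the result.
\end{proof}

From now on $M$ is fixed. Note that $E_uC^{2K}\le\exp(C'(1+|u|)^p)$ for a constant $C'$.

\begin{lemma}\label{LG}
For $j\ge1$,
\[E\hat g_j(x)^2\le Ce^{-c\rho_j}(1+|x|/h_j)^{-\eta}.\]
Moreover $E\hat g_0(x)^2\le C$ and, if $\theta=0$,
\[E\big(\hat g_0(x)-\I(x<0)\big)^2\le C\big((1+|x|)^{-\eta}+z_*^{-\eta}\big).\]
\end{lemma}
\begin{proof}
We first check that, for $u'\in\{u,u+\varepsilon\}$,
\begin{equation}\label{GB}
E_u|\hat G(u')|^2\le C|u'|^{2\delta-2}e^{-c|u'|^p}\,\I(|u'|\ge\lambda_0/2).
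\end{equation}
If $|u'|<\lambda_0/2$, all three $\chi_k$ equal $1$ and $\hat G(u')=0$. If $|u'|\le s_0/2$, the numerator of $\hat G(u')$ is $(\hat f(u')-\hat f(0))(1-\chi_0(u'))$, and \eqref{PATH} applies. If $|u'|>s_0/2$, Lemma \ref{LD} bounds the first term of the numerator. The second term vanishes unless $|u'|\le s_0$, and is then bounded by \eqref{PATH}. This proves \eqref{GB}.

Write $E|\Xi|^2=\int\Phi(u)\,du$, where
\[\Phi(u)=\frac{E_u|\hat G(u)+e^{-i\varepsilon x/\sigma}\hat G(u+\varepsilon)|^2}{2(\nu(u)+\nu(u+\varepsilon))}.\]
By \eqref{GB},
\begin{equation}\label{PHI}
\Phi(u)\le C\big(\Lambda(u)+\Lambda(u+\varepsilon)\big),\qquad\Lambda(u):=|u|^{\delta-1}e^{-c|u|^p}\I(|u|\ge\lambda_0/2).
\end{equation}
Hence $E|\Xi|^2\le Ce^{-c\lambda_0^p}$.

Now suppose $\varepsilon\ne0$, so that $e^{-i\varepsilon x/\sigma}=-1$, and let $\kappa>0$ be small. By \eqref{PHI}, the ranges $|u|\le2|\varepsilon|^{\delta/4}$ and $|u|^p\ge\kappa\log(1/|\varepsilon|)$ contribute at most $C|\varepsilon|^{\delta^2/4}$ and $C|\varepsilon|^{c\kappa}$ to $\int\Phi$. For the remaining $u$, every point between $u$ and $u+\varepsilon$ has modulus at least $|\varepsilon|^{\delta/4}$. The derivative of $\chi_k(u)/u$ is bounded by $3/u^2$, so \eqref{PATH} gives
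\[|\hat G(u)-\hat G(u+\varepsilon)|\le C^{K+1}\big(|\varepsilon|^{3\delta/4}+|\varepsilon|^{1-\delta/2}\big)\le 2C^{K+1}|\varepsilon|^{\delta/2}.\]
Thus $\Phi(u)\le C|\varepsilon|^\delta e^{C|u|^p}$ on this range, which contributes at most $C|\varepsilon|^{\delta-C\kappa}$. For small $\kappa$ we get $E|\Xi|^2\le C|\varepsilon|^\eta$. Taking the geometric mean of the two bounds on $E|\Xi|^2$, we have for all $x$ and $j\ge0$
\begin{equation}\label{XI}
E|\Xi|^2\le Ce^{-c\lambda_0^p}(1+|x|/\sigma)^{-\eta}.
\end{equation}

Let $j\ge1$. Since $\lambda_0^p\ge s_0^p(\rho_j-1)$ and $\sigma\le\rho_j^{1/p}h_j$, the right side of \eqref{XI} is at most the claimed bound. The function $e_j$ vanishes unless $\sigma<h_j$. In that case $\rho_j=1$, and $|e_j(x)|\le C(1+|x|/h_j)^{-2}$ by \eqref{PSI2}. As $E\hat f_0^2\le C$, the first assertion follows.

For $j=0$, we have $|e_0(x)-\I(x<0)|\le C(1+|x|)^{-2}$ because $\sigma\le1$. The other two assertions follow from this, \eqref{XI} and Lemma \ref{LF}.
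\end{proof}

The mean $g_j$ has better integrability than Lemma \ref{LG} gives for its estimator. For $k\in\mathbb Z$, let $\bar g_j(k)$ be the supremum of $|g_j|$ on $[kh_j,(k+1)h_j]$.

\begin{lemma}\label{LA}
For $j\ge1$ and $L\ge0$, we have $\sum_{|k|\ge L}\bar g_j(k)\le Ce^{-c\rho_j}(1+L)^{-\eta}$.
\end{lemma}
\begin{proof}
By \eqref{PSI2}, $\bar g_j(k)\le CE[W_{B_j}(1+|k-S_{B_j}/h_j|)^{-2}]$. For $L\ge1$, the Cauchy--Schwarz inequality and Lemma \ref{LB}(ii) give
\begin{equation}\label{AT}
\sum_{|k|\ge L}\bar g_j(k)\le\frac CL+CE\big[W_{B_j};|S_{B_j}|>Lh_j/2\big]\le C\rho_j^{1/2}L^{-p/2}.
\end{equation}
Also $\bar g_j(k)\le Ce^{-c\rho_j}$ by Lemma \ref{LG} and Jensen's inequality. Using this for $|k|<e^{c\rho_j/2}$ and \eqref{AT} for the other $k$, we get $\sum_k\bar g_j(k)\le Ce^{-c'\rho_j}$ for some $c'>0$. This proves the claim for $L<1$. For $L\ge1$, take the geometric mean with \eqref{AT}.
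\end{proof}

\subsubsection{Analysis of $\Delta_j(x)$}

\begin{lemma}\label{LL}
For $j\ge1$, we have $E\Delta_j(x)^2\le Ce^{-c\rho_j}\min\{e^{-cj},\,e^{-c\ell_j}/n_j\}$. If $\theta=0$, the right side may be multiplied by $(1+|x|)^{-\eta}$.
\end{lemma}
\begin{proof}
Let $M_k(x)=E\hat\Gamma_k(x)^2$ and $m_j(x)=E\hat g_j(x)^2$. With $A=T_k\setminus T_{k-1}$, Algorithm \ref{AL2} gives
\[M_k(x)=\tfrac12E\big[W_A^2\,(M_{k-1}+\Gamma_{k-1}^2)(x-S_A)\big],\qquad M_{-1}\le g_j^2+2^Rn_j^{-1}m_j .\]
Iterating, we obtain
\[E\Delta_j(x)^2\le2\sum_{k=-1}^{R-1}2^{k-R}E\big[W_{A_j\setminus T_k}^2\,\Gamma_k^2(x-S_{A_j\setminus T_k})\big]+\frac{J_2}{n_j},\]
where $J_2=E[W_{A_j}^2m_j(x-S_{A_j})]$. By Lemma \ref{LA} and the first bound of Proposition \ref{PC}, $\sup|\Gamma_k|\le Ce^{-c\rho_j}3^{-k/2}$. Use this for one factor of $\Gamma_k^2$, and use $|\Gamma_k(y)|\le E[W_{T_k}|g_j|(y-S_{T_k})]$ for the other. Since $2>\sqrt3$, we have $\sum_{k=-1}^{R-1}2^{k-R}3^{-k/2}\le C3^{-R/2}\le Cn_j^{-1/2}$. Hence
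\begin{equation}\label{TREE}
E\Delta_j(x)^2\le Ce^{-c\rho_j}n_j^{-1/2}J_1+n_j^{-1}J_2,
\end{equation}
where $J_1=\max_kE[W^2_{A_j\setminus T_k}W_{T_k}|g_j|(x-S_{A_j})]$.

Lemma \ref{LA} and Proposition \ref{PC} give $J_1\le CQ_j$. For $J_2$, split according to whether $|x-S_{A_j}|\le Lh_j$, with $L=Q_j^{-1/2}$. Lemma \ref{LG} and Proposition \ref{PC} then give
\[J_2\le Ce^{-c\rho_j}(LQ_j+L^{-\eta})\le Ce^{-c'(\rho_j+j)}.\]
Since $\ell_j\le j$, the first assertion follows from \eqref{TREE}.

Now let $\theta=0$, so that all weights are at most $1$. If $I$ is an interval of length $h_j$ containing $y$, then
\begin{equation}\label{NU}
P\{S_{A_j}\in I\}\le Cn_j^{-1/2}(1+|y|)^{-p}.
\end{equation}
For $|y|<2$ this is Proposition \ref{PC}. For $|y|\ge2$, split $S_{A_j}$ into its even and odd terms. On the event in question, one of these two independent sums has modulus at least $|y|/4$. Apply Lemma \ref{LB}(ii) to that sum and Proposition \ref{PC} to the other.

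By \eqref{NU}, $h_j\le1$ and Lemma \ref{LA},
\[J_1\le Cn_j^{-1/2}\Big((1+|x|)^{-p}\sum_{|k|<|x|/2}\bar g_j(k)+\sum_{|k|\ge|x|/2}\bar g_j(k)\Big)\le Cn_j^{-1/2}(1+|x|)^{-\eta}.\]
Splitting on $|S_{A_j}|\le|x|/2$ and using Lemmas \ref{LG} and \ref{LB}(ii), we also get $J_2\le C(1+|x|)^{-\eta}$. Thus $E\Delta_j(x)^2\le Cn_j^{-1}(1+|x|)^{-\eta}$. The geometric mean of this bound and the first assertion proves the second.
\end{proof}

By Lemma \ref{LL} and $\ell_j\le j$, we have $\pi_j^{-1}E\Delta_j(x)^2\le Ce^{-c(\rho_j+\ell_j)}$. The pairs \eqref{RANK} are distinct, so
\begin{equation}\label{SUM}
\sum_{j\ge1}\big(\pi_j^{-1}E\Delta_j(x)^2\big)^{1/2}\le C\sum_{\rho,\ell\ge1}e^{-c(\rho+\ell)/2}\le C .
\end{equation}
When $\theta=0$, there is an additional factor $(1+|x|)^{-\eta/2}$. Minkowski's inequality in \eqref{HH}, together with Lemma \ref{LG}, now gives
\begin{align}
E\hat H(x)^2&\le C,\label{H1}\\
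E\big(\hat H(x)-\I(x<0)\big)^2&\le C\big((1+|x|)^{-\eta}+z_*^{-\eta}\big)\qquad\text{if }\theta=0.\label{H2}
\end{align}

\subsection{Proof of Theorem \ref{MAIN}}\label{SP}
We prove the variance assertions here, and the cost bound in Section \ref{SC}. For $b\ge b_0$ and all $n$,
\begin{equation}\label{POT}
P\{Y_n>\gamma b\}\le Cv_n\Fb(b),\qquad\mu_n\le Cv_n .
\end{equation}
In case (b) this is immediate. In case (a) we have $p<\alpha$, and it follows from Potter's bound $\Fb(yx)\le Cy^{-p}\Fb(x)$ for $x,y\ge1$, together with Assumption \ref{A1}. Define
\[d(b)=\sum_n\left(\left|\frac{P\{Y_n>b\}}{\Fb(b)}-\mu_n\right|+\frac{P\{|Y_n-b|\le\sqrt b\}}{\Fb(b)}\right).\]
For fixed $n$ and $y>0$, we have $P\{Y_n>yb\}/\Fb(b)\to\mu_ny^{-\alpha}$, and the limit is continuous in $y$. So each summand tends to $0$. By \eqref{POT} it is at most $Cv_n$, and therefore $d(b)\to0$.

Apply \eqref{H2} to $\hat H_n$, for which $z_*\ge\gamma b$. We obtain
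\begin{align*}
E\Big(\frac{Z_1}{\Fb(b)}-\mu\Big)^2&\le2\sum_n\frac1{v_n}\Big(\frac{P\{Y_n>b\}}{\Fb(b)}-\mu_n\Big)^2\\
&\quad+C\sum_n\frac{P\{Y_n>\gamma b\}}{v_n\Fb(b)^2}\,E\big[(1+|Y_n-b|)^{-\eta}+b^{-\eta};\,Y_n>\gamma b\big].
\end{align*}
Using \eqref{POT} and splitting on $|Y_n-b|\le\sqrt b$, we see that this is at most $C(d(b)+b^{-\eta/2})$. By \eqref{H1}, $EZ_2^2\le Cb^{-2\alpha-2}\le Cb^{-1}\Fb(b)^2$. Consequently
\begin{equation}\label{FIN}
E\Big(\frac{Z(b)}{\Fb(b)}-\mu\Big)^2\le C\big(d(b)+b^{-\eta}\big)\longrightarrow0 .
\end{equation}
Together with Theorem \ref{UNB}, this gives $P\{S>b\}\sim\mu\Fb(b)$ and $E[Z^2(b)]\sim\mu^2\Fb(b)^2$, which proves the limit. On each half-line $b\le b_1$, the second moment is bounded by \eqref{H1} and \eqref{FIN}, while $P\{S>b\}\ge P\{S>b_1\}>0$. This proves the uniform bound.

Under the additional hypothesis, $P\{Y_n>y\}=c_+\mu_ny^{-\alpha}+O(v_ny^{-\alpha-\beta})$ uniformly in $n$ and $y\ge1$, because $|a_n|\le1$. Hence $d(b)=O(b^{-\beta}+b^{-1/2})$, and \eqref{FIN} gives the polynomial rate.

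\subsection{A note on computational complexity}\label{SC}
Running Algorithm \ref{AL1} and evaluating $\hat f$ at three points takes $O((1+K)^2)$ operations, including the grouping of equal indices. We have $E_u(1+K)^2\le C(1+|u|)^4$, and $\nu$ has a finite fourth moment. So $\hat g_j(x)$ has expected cost at most $C$, uniformly in $j$ and $x$. The expected cost of $\Delta_j(x)$ is then at most
\[C\sum_{k=0}^R2^{R-k}3^k+C2^{R+1}\lceil n_j2^{-R}\rceil\le Cn_j .\]
Thus the local estimators generated in \eqref{HH} have total expected cost at most
\[C\sum_j\pi_jn_j\le C\sum_{\rho,\ell\ge1}(\rho\ell)^{-2}<\infty.\]

It remains to find the $j$ with $U\le\pi_j$. Each of them satisfies $j\le U^{-1/4}$ and $n_j\le1/U$. Compute $n_1,n_2,\ldots$ by bisection in $\{1,\ldots,\lfloor1/U\rfloor+1\}$, and stop as soon as one of these two inequalities fails. Including the computation of the $\rho_j$ and $\ell_j$, this takes $O(U^{-1/4}\log(2/U)+U^{-1/2})$ operations, which has finite mean. Algorithm \ref{AL3} calls \eqref{HH} at most three times, so its expected cost is bounded in $b$. This completes the proof of Theorem \ref{MAIN}.\hfill$\Box$

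\smallskip
By Chebyshev's inequality, averaging independent copies of $Z(b)$ gives relative accuracy $\epsilon\in(0,1)$ at any fixed confidence level with expected work $O(\epsilon^{-2})$, uniformly in $b$.

\begin{remark}\label{R1}
No choice of local estimators gives Theorem \ref{MAIN} within the scheme of \cite{HJM}. Let $S_n=Y_1+\cdots+Y_n$. That scheme draws $N$ from a law $(p_n)$, spends work of order $N$, and returns $Z_N'/p_N$, where $Z_n'$ has mean $d_n=P\{S_n>b\}-P\{S_{n-1}>b\}$. Finite variance implies $\sum_nd_n^2/p_n<\infty$. If also $EN<\infty$, then
\[|P\{S>b\}-P\{S_n>b\}|\le\Big(\sum_{k>n}d_k^2/p_k\Big)^{1/2}P\{N>n\}^{1/2}=o(n^{-1/2}).\]
Now let $X$ have Student's law with five degrees of freedom, and let $a_n=n^{-\beta}$ with $1/2<\beta\le3/4$. The distribution functions of the $S_n$ have uniformly bounded derivatives up to order three. The centred variable $T=S-S_n$ satisfies $E|T|^3\le C(ET^2)^{3/2}$. If $f_S$ is the density of $S$, Taylor's formula therefore gives
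\[P\{S>b\}-P\{S_n>b\}=\big(-\tfrac12f_S'(b)+o(1)\big)ET^2,\qquad ET^2\ge cn^{-1/2}.\]
So the variance or the expected cost is infinite at every $b$ with $f_S'(b)\ne0$, and there are arbitrarily large such $b$.
\end{remark}

\section{Examples}\label{S5}
Suppose that Assumption \ref{A1} holds and that $P\{X<-x\}=O(\Fb(x))$, so that $E|X|^q<\infty$ for all $q<\alpha$. In each example below, $V_n$ and its inverse are elementary, and $X$ may be lattice-valued.

\begin{itemize}
\item[1)] Let $|a_n|=n^{-\beta}$ with $\beta>1/\min\{\alpha,2\}$, and let $EX=0$ if $\beta\le1$. Choose $p\in(1/\beta,\min\{\alpha,2\})$, with $p\le1$ if $\beta>1$. Both sums in \eqref{REG} are of order $h^{-1/\beta}$ for $h\le1$, and are bounded for $h>1$. So case (a) holds, with $V_n=C(n+1)^{1-\beta p}$. Every $\alpha>0$ and every slowly varying factor in $\Fb$ is allowed.
\item[2)] Let $a_n=a^n$ with $0<|a|<1$, as in a first-order autoregression. For any $p<\min\{\alpha,1\}$, the left side of \eqref{REG} is bounded, and we can take $V_n=C|a|^{np}$.
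\item[3)] Let $a_n=1/(\sqrt n\log(n+1))$, $\alpha>2$ and $EX=0$. Then case (a) holds with $p=2$ and $V_n=C/\log(n+2)$. Here the variance of $S-S_n$ decays only like $1/\log n$.
\end{itemize}

These are statements about operation counts in the model of Assumption \ref{A3}, and not about bit complexity. The estimator can take negative values. We have not optimized its constants or tested it numerically.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{LB}]
(i) If $\tau|y|\le1$, then $w_n(y)=e^{\theta y}$ and $|(\theta+it)y|\le2\tau|y|$. Taylor's formula gives $|R_n|\le C(\tau|y|)^{1+\iota}$ and $|\partial_tR_n|\le C|y|(\tau|y|)^\iota$, which imply both bounds.

If $\tau|y|>1$, then $w_n(y)\le C(\tau|y|)^\delta$ and $\iota\tau|y|\le(\tau|y|)^{2\delta}=\Theta(\tau|y|)$. These give the first bound. Together with $|e^{ity}-e^{it'y}|\le2|(t-t')y|^\delta$ and $|t-t'|\le2\tau$, they give the second. For $\theta=0$ we have $R_n(0,y)=-\I(y>z_n)$, and $\Theta(\tau y)\ge z_*^\delta$ when $y>z_n$.

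(ii) The same two cases show that $|w_n(y)^k-1-k\iota\theta y|\le C\Theta(|y|)$ for $k=1,2$, and that $|e^{iy}-1-i\iota y|\le C\Theta(|y|)$. By \eqref{J}, we get $E[w_n(Y_n)^k]\le1+Cv_n$ and $|1-Ee^{itY_n}|\le C|t|^pv_n$ for all $t$. For finite $A$, the tail bound now follows from the standard inequality
\[P\{|S_A|>y\}\le\frac y2\int_{-2/y}^{2/y}|1-Ee^{itS_A}|\,dt .\]
Hence every $S_A$ converges in probability, and so almost surely by L\'evy's theorem. The tail bound passes to the limit. The partial products of $W_A$ converge almost surely and are bounded in $L^2$, which gives the remaining claims.

(iii) For $|t|\le1$ we have $|a_nt|^r\le v_n$, and the claim follows from (ii). Let $|t|>1$ and $s=|a_nt|$, and let $Y_n'=a_nX'$ be an independent copy of $Y_n$. Then
\[|\phi_n(t)|^2=(Ew_n(Y_n))^2-E\big[w_n(Y_n)w_n(Y_n')\big(1-\cos t(Y_n-Y_n')\big)\big].\]
Since $w_n\ge1/e$ on $[-1,1]$, the last expectation is at least
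\[cE\big[s^2(X-X')^2;\ s|X|\le1,\ s|X'|\le1\big].\]
For $s\le1/x_0$ this is at least $cs^2$, by the choice of $I_0$ and $I_1$. In case (b) it is at least $cP\{1/2<sX\le1\}P\{s|X'|\le1/4\}$. For small $s$ this is at least $cs^\alpha$, because $P\{1/2<sX\le1\}\sim(2^\alpha-1)\Fb(1/s)$.
\end{proof}

To prove Proposition \ref{PC}, we reduce to sums with random signs. Let $F_0,F_1$ be the laws of $X$ conditioned on $I_0,I_1$, and let $2d$ be the distance between these intervals. For $|x|\le x_0$ we have $w_n(a_nx)\ge1/e$. By Lemma \ref{LB}(ii), the probability law proportional to $w_n(a_nx)^{k_n}F(dx)$ therefore dominates $\kappa(F_0+F_1)/2$ for a fixed $\kappa\in(0,1)$. The same lemma shows that any product of the normalizing constants is at most $C$.

A variable with this law can be written as $U_n+\epsilon_nD_n$, where $\epsilon_n$ is a fair sign independent of $(U_n,D_n)$. With probability $\kappa$, let $U_n$ and $D_n$ be the midpoint and half the distance of independent draws from $F_0$ and $F_1$. Otherwise let $D_n=0$ and draw $U_n$ from the residual law. Done independently for each $n$, this makes the $D_n$ i.i.d., with values in $\{0\}\cup[d,x_0]$. For finite $A$, define
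\[\Sigma_A=\sum_{n\in A}a_n\epsilon_nD_n,\qquad Q_D(A,h)=\sup_yP\{\Sigma_A\in[y,y+h]\mid (D_n)\},\]
and let $Q(A,h)=EQ_D(A,h)$. Conditioning on all the $(U_n,D_n)$ shows that the expectation in Proposition \ref{PC} is at most $CQ(A,h_j)$.

\begin{lemma}\label{LQ}
Let $j\ge1$ and $A\subset A_j$.
\begin{itemize}
\item[(i)] $Q(A,h_j)\le C(1+|A|)^{-1/2}$.
\item[(ii)] If $A$ meets $k$ classes, then $Q(A,h_j)\le Ce^{-ck}$.
\item[(iii)] If $1\le i<j$ and $A_j\setminus A_i$ is the disjoint union of $B'$ and $B''$, then
\[Q(A_j,h_j)\le C\rho_i^{1/2}Q(A_i,h_i)\big(Q(B',h_j)+Q(B'',h_j)\big).\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Erd\H{o}s \cite{E} proved that if $|c_1|,\ldots,|c_k|\ge1$, then an open interval of length $2$ contains $\sum_l\pm c_l$ for at most $\binom{k}{\lfloor k/2\rfloor}$ choices of signs. Each nonzero $a_nD_n$ with $n\in A$ has modulus at least $dh_j/2$. So $Q_D(A,h_j)\le C(1+N)^{-1/2}$, where the number $N$ of these terms is binomial with parameters $|A|$ and $\kappa$. Now use Jensen's inequality and $E(1+N)^{-1}\le(\kappa(1+|A|))^{-1}$.

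(ii) Let $j_1<\cdots<j_k$ be the classes met, and let $L$ be a large fixed integer. Select one element of $A$ in each of the classes $j_{k-L},j_{k-2L},\ldots$. This gives $k'\ge k/L-1$ indices. In modulus, the ratio of consecutive selected coefficients is at most $2^{1-L}$, and each of them exceeds $2^{L-1}h_j$.

Condition on $(D_n)$ and on all signs except those at selected indices with $D_n\ne0$. If two choices of the remaining signs first differ at $n$, the corresponding sums differ by at least
\[2|a_n|\Big(d-x_0\sum_{l\ge1}2^{(1-L)l}\Big)\ge d|a_n|>h_j ,\]
provided $L$ is large enough. So at most one choice puts $\Sigma_A$ in a given interval of length $h_j$. Averaging over $(D_n)$ gives $Q(A,h_j)\le(1-\kappa/2)^{k'}$.

(iii) Condition on $(D_n)$ and put $s=\rho_i^{1/2}h_i\ge h_j$. Since $\sum_{n>n_i}a_n^2\le h_i^{2-p}\sigma_i^p\le s^2$, the centred sums $\Sigma_{B'}$ and $\Sigma_{B''}$ have variance at most $x_0^2s^2$. If their total lies in $[z,z+h_j]$ with $|z|\ge2s$, then one of them has modulus at least $|z|/4$. Chebyshev's inequality and independence give
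\[P\{\Sigma_{B'}+\Sigma_{B''}\in[z,z+h_j]\mid(D_n)\}\le\frac{C\big(Q_D(B',h_j)+Q_D(B'',h_j)\big)}{(1+|z|/s)^2}.\]
This also holds for $|z|<2s$, since the left side never exceeds $Q_D(B',h_j)$.

Now take $z=y-\Sigma_{A_i}$ and divide the line into intervals of length $s$. Each contains $z$ with conditional probability at most $\lceil\rho_i^{1/2}\rceil Q_D(A_i,h_i)$. Summing over the intervals proves (iii) with $Q_D$ in place of $Q$. The two factors depend on disjoint sets of the $D_n$, so we may take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PC}]
Parts (i) and (ii) of Lemma \ref{LQ} give the bounds $C(1+|A|)^{-1/2}$ and $Ce^{-cj}$. It remains to show that
\[Q(A_j,h_j)\le C\rho_j^{1/2}e^{-c\ell_j}n_j^{-1/2}.\]
If $\ell_j=1$, this follows from (i). Otherwise, list the indices $i\le j$ with $\rho_i=\rho_j$ in increasing order, and let $i$ be the $\lfloor\ell_j/2\rfloor$-th of them. Then $i\ge\lfloor\ell_j/2\rfloor$ and $j-i\ge\ell_j/2$. We apply (iii) with this $i$.

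Suppose first that $n_i\ge n_j/2$. Then $Q(A_i,h_i)\le Cn_j^{-1/2}$ by (i). Assign the classes $i+1,\ldots,j$ alternately to $B'$ and $B''$. By (ii), both $Q(B',h_j)$ and $Q(B'',h_j)$ are at most $Ce^{-c\ell_j}$.

Suppose instead that $n_i<n_j/2$. Then we use $Q(A_i,h_i)\le Ce^{-c\ell_j}$, which holds by (ii). Split $A_j\setminus A_i$ into two sets with at least $\lfloor n_j/4\rfloor$ elements each. By (i), both $Q(B',h_j)$ and $Q(B'',h_j)$ are at most $Cn_j^{-1/2}$.

In either case, (iii) and $\rho_i=\rho_j$ give the required bound.
\end{proof}

\end{document}
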